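# Perturbed Sparse Arrays Recover Every Configuration of Order $M^2$ Uncorrelated Sources by Convex Programming, in Any Fixed Dimension

Claude

*Autonomous unpublished manuscript*

***Abstract*—A nested linear array of $M$ sensors recovers any configuration of order $M^2$ uncorrelated sources by non-negative $l_1$ minimization on its covariance matrix. The usual planar nested arrays have equally large coarrays, yet they fail on some configurations of only $O(M)$ sources. This paper restores the quadratic guarantee in every fixed dimension $d$. Take any lattice array whose coarray contains a filled cube, form $(d+1)(d+2)/2$ translated copies, and displace the sensors slightly in a prescribed pattern. From the exact covariance, the same convex program then recovers every configuration whose size is at most a small constant, depending only on $d$, times the number of lags in the cube. For nested arrays this is order $M^2$, which is optimal. No grid or source separation is needed. The field of view may be any compact set, the minimum sensor spacing may be as large as desired, and the noise may have any unknown diagonal covariance. For Gaussian data on a fixed grid, a thresholded LASSO finds the support with a failure probability that decays exponentially in the number of snapshots. The admissible displacement and the decay rate are proved to be positive, but are not estimated.**

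***Index Terms*—Difference coarray, Khatri-Rao product, $l_1$ minimization, LASSO, multidimensional harmonic retrieval, neighborly polytopes, nested arrays, support recovery.**

## I. Introduction

The covariance matrix of $M$ sensors has $M^2$ entries, and for uncorrelated sources it is linear in the source powers. Pal and Vaidyanathan [1] built a framework for support recovery on this fact. They asked which measurement matrices allow order $M^2$ sources, and when a convex program can find them. Their Kruskal rank conditions guarantee recovery by exhaustive search, and their coherence conditions stop at $O(M)$. Their one convex guarantee of order $M^2$ combines the coarray of a nested or coprime linear array [2], [3] with the positivity of the powers [1, Theorem 6].

That guarantee rests on Carathéodory's theorem [5], [6], which is one dimensional. Estimating both azimuth and elevation calls for a planar array, and planar nested arrays with order $M^2$ contiguous lags are well known [4]. However, sources on a line see only the projection of the coarray onto that line. A square coarray projects to $O(M)$ points along an axis, so its size is not a worst case guarantee.

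We ask whether a physical array in dimension $d\ge 2$ can recover *every* configuration of order $M^2$ sources by the convex program of [1]. The answer is yes, and the standard geometries are almost sufficient. A bounded number of copies of a nested array, with arbitrarily small and suitably chosen displacements, has this property. In particular, $O_d(k)$ Fourier samples at fixed real frequencies distinguish every positive measure with $k$ atoms from all other positive measures on a given compact set. Moreover, these frequencies can be chosen as the differences of $O_d(\sqrt k)$ well separated points.

The result is a scaling law for the exact covariance. Its constant is small, and the proof does not quantify the conditioning.

### A. Paper Outline

Section II formulates the problem and reviews earlier work. Section III describes the arrays and states the main theorem, which is proved in Section IV. Section V treats the estimated covariance matrix. Three lemmas are proved in the Appendix.

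### Notation

Boldface is used for matrices and for vectors indexed by sensors or grid points. The matrix $\mathrm{Off}(\mathbf R)$ is $\mathbf R$ with its diagonal set to zero. We write $\mathrm i=\sqrt{-1}$, $x_+=\max(x,0)$, $\langle z,u\rangle=\sum_s z_su_s$ and $Q_D=\{-D,\dots,D\}^d$. Multi-index notation is standard, and $1_s$ is the $s$th unit multi-index. The unit circle is $\mathbb T$. The open unit polydisc in $\mathbb C^d$ is $\Delta$, and $\|\phi\|=\sup_\Delta|\phi|$. A function *vanishes to order $r$* at a point if all its derivatives of order less than $r$ vanish there. All measures are finite Borel measures.

## II. Background and Problem Formulation

### A. Review of Conditions for Convex Recovery

Sensors are placed at $z_1,\dots,z_M\in\mathbb R^d$, and sources lie in a compact field of view $U\subset\mathbb R^d$. The steering vector is $[\mathbf a(u)]_m=e^{\mathrm i\langle z_m,u\rangle}$. For a planar array measured in half wavelengths, the whole visible region is the disc of radius $\pi$.

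Uncorrelated sources at $u_1,\dots,u_k$ with powers $p_j>0$ are described by the measure $\mu=\sum_jp_j\delta_{u_j}$. The noise is uncorrelated with the sources and between sensors. The covariance of the data is then

$$\mathbf R_{\mathbf{yy}}=\mathbf R_\mu+\boldsymbol\Sigma,\qquad \mathbf R_\mu=\int_U\mathbf a(u)\mathbf a(u)^H\,d\mu(u),$$

where $\boldsymbol\Sigma$ is diagonal and unknown. We consider the following program over positive measures on $U$:

$$\min_{\nu\ge0}\ \nu(U)\quad\text{subject to}\quad \mathrm{Off}(\mathbf R_\nu)=\mathrm{Off}(\mathbf R_{\mathbf{yy}}).\qquad(P1+)$$

On a finite grid this is the linear program (14) of [1], with the rows of the Khatri-Rao product that are affected by noise removed.

*Definition 1:* An array is **$k$-recovering on $U$** if every positive measure on $U$ with at most $k$ atoms is the unique solution of the corresponding program $(P1+)$. ♦

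Two elementary limits apply.

*Lemma 1:* Suppose that $U$ has nonempty interior and that an array of $M$ sensors is $k$-recovering on $U$.

1) We have $k\le M(M-1)/(d+1)$.
2) If the sensors lie in $\mathbb Z^d$ and their first coordinates differ by at most an integer $P$, then $k\le P$. ♦

*Proof:* The locations and powers map continuously and injectively from an open subset of $\mathbb R^{k(d+1)}$ to $\mathrm{Off}(\mathbf R_\mu)\in\mathbb R^{M(M-1)}$. Invariance of domain gives the first claim.

For the second, take $2P+2$ points of $U$ on a line parallel to the first axis. Some nonzero real signed measure on these points annihilates all trigonometric polynomials of degree at most $P$ in the first coordinate. Its positive and negative parts have the same covariance and the same mass. One of them has at most $P+1$ atoms. ■

For a lattice array of side $O(M^{2/d})$, such as the usual nested array with a cubic coarray, this gives $k=O(M^{2/d})$.

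### B. Relation to Past Work

For linear arrays, guarantees with finitely many snapshots were developed in [7]. For random matrices with independent spherical columns, non-negative least squares recovers order $M^2$ sources on a finite dictionary, up to a squared logarithm [8]. Such matrices are not array manifolds.

For uniform multidimensional sampling, the deterministic conditions in [9], [10] are governed by the side lengths of the sampling box. Guarantees proportional to its volume hold for generic sources [11], for separated sources [12], or under a bound on the local density of sources [13].

Sauer [14] and Diederichs, Kolountzakis and Papageorgiou [15] showed that a hyperbolic cross of $O(k\log^{d-1}k)$ frequencies interpolates at any $k$ points. A cross of this order therefore distinguishes $k$-atomic measures from one another [15].

Uniqueness among *all* positive measures, without separation, was obtained from $(2k+1)^d$ tensor product measurements by Eftekhari, Bendory and Tang [16] for $d=2$, and by Kurmanbek and Robeva [17] in general. The neighborly embeddings of Kalai and Wigderson [18] achieve it with $O(k^2d)$ freely chosen measurement functions.

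To our knowledge, a convex guarantee of order $M^2$ for all configurations has not been published for arrays in any dimension $d\ge2$. Our frequencies are not confined to the integer lattice, so we do not settle the question in [15] of whether $O(k)$ integer frequencies suffice on the torus.

### C. Comments on the Contributions

*1) Perturbation as a Design Tool:* Sensor displacement is usually treated as an impairment of the coarray [19]. Here it raises the worst case guarantee of nested geometries from $O(M^{2/d})$ to order $M^2$.

*2) Positivity and Interpolation:* Certificates for $(P1+)$ are normally sums of squares, which need a frequency set with additive structure. Generic displacements destroy that structure. We show that a sum of squares on the unperturbed coarray can be transferred to the perturbed one, with an error of at most half its own value at every point.

*3) Origin of the Tools:* The main new step is a sampling inequality, Lemma 3. It differentiates with respect to generic points, a device familiar from work on Seshadri constants [20]. It also uses matching duality to control leading terms, as in combinatorial relaxation [21]. Lemma 5 applies the Ohsawa-Takegoshi theorem [22] in the manner of Demailly [23].

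## III. Dithered Arrays, and Support Recovery From Exact Covariance Matrix

A *prototype* is an array $\{n_1,\dots,n_{M_0}\}\subset\mathbb Z^d$ whose difference set contains $Q_D$, where $D\ge1$. Fix $\eta_1,\dots,\eta_{M_0}\in\mathbb R^d$ whose $dM_0$ coordinates are algebraically independent over $\mathbb Q$. Almost every choice qualifies. Put

$$\Gamma=\{\gamma\in\mathbb Z_{\ge0}^d:|\gamma|\le2\},\qquad J=|\Gamma|=\frac{(d+1)(d+2)}2.$$

*Definition 2:* A **dithered array** with parameters $\varepsilon,\tau>0$ consists of the $JM_0$ sensors

$$z_{m,\gamma}=o_\gamma+n_m+\varepsilon\,(\eta_m+\tau m\gamma+e_{m,\gamma}),\qquad 1\le m\le M_0,\ \gamma\in\Gamma.\tag{1}$$

The offsets $o_\gamma\in\mathbb R^d$ are arbitrary. The placement errors $e_{m,\gamma}\in\mathbb R^d$ are arbitrary subject to $\|e_{m,\gamma}\|_2\le\tau^3$. ♦

*Theorem 1:* Fix a prototype and vectors $\eta_m$ as above, a compact set $U\subset\mathbb R^d$, and an integer $k$ with

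$$1\le k\le c_dD^d,\qquad c_d=\left[7\cdot3^d\binom{10d+1}{2d}\right]^{-1}.\tag{2}$$

There are $\varepsilon_0,\tau_0>0$ such that every dithered array with $\varepsilon\le\varepsilon_0$ and $\tau\le\tau_0$ is $k$-recovering on $U$.

Moreover, for each such array and each polynomial $q$, there is a constant $C_q$ such that

$$\left|\int q\,d(\nu-\mu)\right|\le C_q\Big(\|\mathrm{Off}(\mathbf R_\nu-\mathbf R_\mu)\|_F+\big(\nu(U)-\mu(U)\big)_+\Big)\tag{3}$$

for all positive measures $\mu,\nu$ on $U$ such that $\mu$ has at most $k$ atoms. ♦

*Proof:* See Section IV-D. ■

*Corollary 1:* Let $k=\lfloor c_dM^2/(16^dJ^2)\rfloor\ge1$. For every compact $U\subset\mathbb R^d$ and every $\Lambda>0$, there is a nonempty open set of $M$-sensor arrays that have minimum spacing at least $\Lambda$ and are $k$-recovering on $U$. ♦

*Proof:* Let $\ell$ be the largest integer with $J(2\ell)^d\le M$. Then $\ell\ge1$ and $\ell^d\ge M/(4^dJ)$. The nested set

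$$\{1,\dots,\ell\}\cup\{(\ell+1)j:1\le j\le\ell\}$$

has $2\ell$ elements and contains all differences up to $\ell^2$. Its $d$th Cartesian power is a prototype with $D=\ell^2$, and (2) holds.

Apply Theorem 1 to the field of view $2\Lambda U$. Choose distant offsets and a small $\varepsilon$, so that the sensors are more than $1/2$ apart, and multiply all positions by $2\Lambda$. Place any remaining sensors far from these and from each other. Adding sensors preserves (3). The placement errors and the added sensors can vary over open sets. ■

The following points are worth recording.

1) *Optimality:* By Lemma 1, the order $M^2$ cannot be improved. With $\varepsilon=0$ and the copies placed side by side on the lattice, the same design recovers only $O(M^{2/d})$ sources in the worst case.

2) *Uniformity:* The constant $C_q$ does not depend on the locations, the powers or the separation of the sources. One array serves every finite grid in $U$.

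3) *A finite program without a grid:* Add, along each axis, a linear nested array with lags $1,\dots,k$. This costs $O(d\sqrt k)$ sensors. Pisarenko's method [24] gives each coordinate of the sources modulo $2\pi$, which leaves $O_U(k^d)$ candidate locations. In exact arithmetic, one linear program on these candidates then returns $\mu$.

## IV. Construction of the Certificate

Assume (2) and $\tau\le1$, and set

$$r=8d,\qquad D'=\lceil D/2\rceil,\qquad Q^\circ=Q_D\setminus\{0\}.$$

The letter $C$ denotes constants that may depend on $d$, $k$, the prototype and the $\eta_m$. They never depend on the sources, on $\varepsilon$ or $\tau$, or on the placement errors.

### A. Lifting the Field of View

We separate the lattice from the displacement by the map

$$u\mapsto(\zeta,w)=\big((e^{\mathrm iu_1},\dots,e^{\mathrm iu_d}),\ \varepsilon u\big).\tag{4}$$

For small $\varepsilon$ it sends $U$ into $Y_\delta=\mathbb T^d\times[-\delta,\delta]^d$. We treat $\zeta$ and $w$ as independent variables. Let $\mathcal B_D$ be the space of functions

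$$H(\zeta,w)=\sum_{n\in Q_D}\zeta^nH_n(w),\qquad \|H\|=\max_n\|H_n\|,$$

where each $H_n$ is bounded and holomorphic on $\Delta$. Define $\mathcal B_{D'}$ in the same way.

For each $n\in Q^\circ$, fix a pair $(m,m')$ with $n_m-n_{m'}=n$, and put

$$\xi_n=\eta_m-\eta_{m'},\qquad \tau_n=\tau(m-m'),\qquad \xi_{n,\gamma}=\xi_n+\tau_n\gamma+e_{m,\gamma}-e_{m',\gamma}.$$

Under (4), the function $\zeta^ne^{\mathrm i\langle\xi_{n,\gamma},w\rangle}$ becomes $e^{\mathrm i\langle z_{m,\gamma}-z_{m',\gamma},u\rangle}$. This is an off-diagonal entry of $\mathbf a(u)\mathbf a(u)^H$.

Write $\psi_n(w)=e^{\mathrm i\langle\xi_n,w\rangle}$. For $\beta\in\Gamma$, form the finite difference

$$\psi_{n,\beta}(w)=(\mathrm i\tau_n)^{-|\beta|}\sum_{\gamma\le\beta}(-1)^{|\beta-\gamma|}\binom\beta\gamma e^{\mathrm i\langle\xi_{n,\gamma},w\rangle}.$$

Without placement errors this equals $\psi_n\prod_s\big((e^{\mathrm i\tau_nw_s}-1)/(\mathrm i\tau_n)\big)^{\beta_s}$. Since $|\tau_n|\ge\tau$, the errors change it by at most $C\tau^3/\tau^2$. Hence

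$$\|\psi_{n,\beta}-w^\beta\psi_n\|\le C\tau,\qquad \psi_{n,0}(0)=1,\qquad \psi_{n,\beta}(0)=0\quad(\beta\ne0).\tag{5}$$

Let $\mathcal V$ be the span of the functions $\zeta^n\psi_{n,\beta}$, for $n\in Q^\circ$ and $\beta\in\Gamma$. If $f\in\mathcal V$ has coefficients of modulus at most $1$ in this spanning set, then, integrating through (4),

$$\left|\int f\,d(\nu-\mu)\right|\le C\tau^{-2}\,\|\mathrm{Off}(\mathbf R_\nu-\mathbf R_\mu)\|_F.\tag{6}$$

We need two standard facts about holomorphic functions. First, if $\phi$ is bounded on $\Delta$ and $\phi(0)=0$, then

$$\phi=\sum_{s=1}^dw_s\phi_s\quad\text{with}\quad\|\phi_s\|\le2\|\phi\|.\tag{7}$$

To see this, set the variables to zero one at a time and apply the Schwarz lemma to each difference. The second fact is that Hermite interpolation is bounded uniformly in the nodes.

*Lemma 2:* Let $\pi_1,\dots,\pi_d$ be monic univariate polynomials of degree $K$ whose zeros have modulus at most $1/4$. Let $\phi$ be holomorphic on $\frac12\Delta$ with $|\phi|\le1$. There is a polynomial $\tilde\phi$ of degree less than $K$ in each variable, with coefficients bounded in terms of $K$ and $d$ only, such that $\phi-\tilde\phi=\sum_s\pi_s(w_s)\phi_s$ with each $\phi_s$ holomorphic on $\frac13\Delta$. ♦

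*Proof:* See Appendix A. ■

### B. Interpolation With Bounded Coefficients

Let $X\subset Y_{1/4}$ with $|X|\le k$. A *jet functional on $X$* has the form

$$\lambda(H)=\sum_{x\in X}\ \sum_{|\alpha|+|\beta|<r}a_{x,\alpha,\beta}\,(\zeta\partial_\zeta)^\alpha\partial_w^\beta H(x).$$

A function vanishes to order $r$ on $X$ exactly when every jet functional annihilates it. Write $\lambda_n(\phi)=\lambda(\zeta^n\phi(w))$. For a tuple $(\lambda^1,\dots,\lambda^d)$ of jet functionals on $X$, define

$$\mathcal N_n^2=\sum_{s=1}^d\ \sum_{\beta\in\{0,\dots,rk-1\}^d}|\lambda^s_n(w^\beta)|^2,\qquad \mathcal S_n^2=\sum_{s=1}^d\ \sum_{|\beta|\le1}|\lambda^s_n(w^\beta\psi_n)|^2,$$

for $n\in Q_D$ and $n\in Q^\circ$ respectively. Thus $\mathcal N_n$ is the size of the tuple at lag $n$, and $\mathcal S_n$ is the part that is seen at the displacement $\xi_n$.

Apply Lemma 2 with $K=rk$. Give $\pi_s$ an $r$-fold zero at the $w_s$ coordinate of each point of $X$, and put any remaining zeros at the origin. This yields

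$$|\lambda_n^s(\phi)|\le C\,\mathcal N_n\|\phi\|.\tag{8}$$

*Lemma 3:* There is $\kappa\in(0,1/4]$ with the following property. Let $X\subset Y_\kappa$ with $|X|\le k$, and take any tuple of jet functionals on $X$. For every $n^*\in Q_{D'}$ with $\mathcal N_{n^*}>0$, there is $n\in Q^\circ$ such that

$$\mathcal S_n\ge\kappa\max(\mathcal N_n,\mathcal N_{n^*}).$$

♦

*Proof:* See Appendix B. ■

This is the only step that uses the bound (2) and the algebraic independence of the $\eta_m$. Its dual form is an interpolation statement.

*Lemma 4:* There is $\kappa'>0$ with the following property. For $n\in Q^\circ$, $1\le s,\sigma\le d$ and $|\beta|\le1$, let $b^\sigma_{n,s,\beta}$ be holomorphic on $\Delta$ with

$$\|b^\sigma_{n,s,\beta}-\delta_{\sigma s}w^\beta\psi_n\|\le\kappa'.\tag{9}$$

Let $X\subset Y_\kappa$ with $|X|\le k$, and let $H^1,\dots,H^d\in\mathcal B_{D'}$ have norm at most $1$. Then there are numbers $c_{n,s,\beta}$ of modulus at most $C$ such that each function

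$$E^\sigma=H^\sigma-\sum_{n,s,\beta}c_{n,s,\beta}\,\zeta^nb^\sigma_{n,s,\beta}\tag{10}$$

vanishes to order $r$ on $X$. ♦

*Proof:* Let $\mathcal T$ be the linear map that sends a tuple $\lambda=(\lambda^\sigma)$ to the vector with entries $\sum_\sigma\lambda_n^\sigma(b^\sigma_{n,s,\beta})$, indexed by $(n,s,\beta)$. By (8) and (9), the block with index $n$ has Euclidean norm at least $\mathcal S_n-C\kappa'\mathcal N_n$. Choose $\kappa'$ so that $C\kappa'\le\kappa/2$. Lemma 3 then gives $\|\mathcal T\lambda\|_2\ge(\kappa/2)\mathcal N_{n^*}$ for every $n^*\in Q_{D'}$. Using (8) again,

$$\Big|\sum_\sigma\lambda^\sigma(H^\sigma)\Big|\le C\sum_{n^*\in Q_{D'}}\mathcal N_{n^*}\le C\|\mathcal T\lambda\|_2.$$

The linear form $\lambda\mapsto\sum_\sigma\lambda^\sigma(H^\sigma)$ therefore factors through $\mathcal T$. It equals $\sum c_{n,s,\beta}[\mathcal T\lambda]_{n,s,\beta}$ for some coefficient vector of norm at most $C$. This says that $\sum_\sigma\lambda^\sigma(E^\sigma)=0$ for all tuples. ■

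### C. Domination by a Sum of Squares

Let $\mathcal G$ be the space of polynomials of degree at most $D'$ in each $\zeta_s$ and at most $k$ in each $w_s$. Give it the Euclidean norm of the coefficients. Let $(g_j)$ be an orthonormal basis of the subspace vanishing on $X$. For $x\in Y_{1/4}$, put

$$G_X(x)=\sum_j|g_j(x)|^2=\max\big\{|g(x)|^2:g\in\mathcal G,\ g|_X=0,\ \|g\|_2\le1\big\}.\tag{11}$$

This function is non-negative and vanishes on $X$. On $Y_{1/4}$ we have $\bar\zeta_s=\zeta_s^{-1}$ and $\bar w=w$. Hence $G_X$ is the restriction of an element of $\mathcal B_{D'}$ of norm at most $C$, which we also call $G_X$.

*Lemma 5:* Let $X\subset Y_{1/4}$ with $|X|\le k$. If $E\in\mathcal B_D$ vanishes to order $r$ on $X$, then $|E|\le C\|E\|\,G_X$ on $Y_{1/4}$. ♦

*Proof:* See Appendix C. ■

*Theorem 2:* Under (2), there are $\delta,\tau_0>0$ such that the following hold whenever $\tau\le\tau_0$, $X\subset Y_\delta$ and $|X|\le k$.

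1) For every $H\in\mathcal B_{D'}$ there is $f\in\mathcal V$, with coefficients bounded by $C\|H\|$, such that $|H-f|\le C\|H\|\,G_X$ on $Y_\delta$.
2) There are $a_0\in[0,C]$ and $f\in\mathcal V$, with coefficients bounded by $C$, such that $|a_0+f-G_X|\le\frac12G_X$ on $Y_\delta$. ♦

*Proof:* Take $\delta\le\kappa$. For the first part, normalize $\|H\|=1$. Apply Lemma 4 with $H^\sigma=H$ and $b^\sigma_{n,s,\beta}=\delta_{\sigma s}\psi_{n,\beta}$. Condition (9) follows from (5) when $\tau_0$ is small. Then $E^1=H-f$ with $f\in\mathcal V$, and Lemma 5 gives the bound.

For the second part, write $G_X=\sum_n\zeta^nG_n(w)$ and put

$$a_0=G_0(0),\qquad f_0=\sum_{n\in Q_{D'}\setminus\{0\}}G_n(0)\,\zeta^n\psi_{n,0}.$$

The number $a_0$ is the mean of $G_X(\cdot,0)$ over $\mathbb T^d$, so it is non-negative. The function $G_X-a_0-f_0\in\mathcal B_{D'}$ vanishes at $w=0$. By (7),

$$G_X-a_0-f_0=\sum_\sigma w_\sigma H^\sigma,\qquad H^\sigma\in\mathcal B_{D'},\quad\|H^\sigma\|\le C.$$

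For $|\beta|\le1$, the function $\psi_{n,\beta+1_s}-w_sw^\beta\psi_n$ vanishes at the origin and has norm at most $C\tau$. By (7) again,

$$\psi_{n,\beta+1_s}=\sum_\sigma w_\sigma\,b^\sigma_{n,s,\beta},$$

with functions $b^\sigma_{n,s,\beta}$ that satisfy (9) when $\tau_0$ is small. Apply Lemma 4 to these functions and to the $H^\sigma$, after rescaling by a constant. Set

$$f=f_0+\sum_{n,s,\beta}c_{n,s,\beta}\,\zeta^n\psi_{n,\beta+1_s}\in\mathcal V.$$

Then $G_X-a_0-f=\sum_\sigma w_\sigma E^\sigma$. Each $E^\sigma\in\mathcal B_D$ has norm at most $C$ and vanishes to order $r$ on $X$. Lemma 5 gives $|G_X-a_0-f|\le C\delta\,G_X$ on $Y_\delta$, with $C$ independent of $\delta$. It remains to choose $\delta\le1/(2C)$. ■

### D. Proof of Theorem 1

Choose $\varepsilon_0$ so that $\varepsilon_0U\subset[-\delta,\delta]^d$. Let $X$ be the image of the support of $\mu$ under (4). Take $a_0$ and $f$ from the second part of Theorem 2. The function $a_0+f$ vanishes on $X$, and its real part is at least $G_X/2$. Since $a_0\ge0$, (6) gives

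$$\frac12\int G_X\,d\nu\le\mathrm{Re}\int(a_0+f)\,d(\nu-\mu)\le C\big(\nu(U)-\mu(U)\big)_++C\tau^{-2}\|\mathrm{Off}(\mathbf R_\nu-\mathbf R_\mu)\|_F.\tag{12}$$

Next apply the first part of Theorem 2 to $H(\zeta,w)=q(w/\varepsilon)$, obtaining $f_q\in\mathcal V$. Since $H-f_q$ vanishes on $X$,

$$\left|\int q\,d(\nu-\mu)\right|\le\left|\int f_q\,d(\nu-\mu)\right|+C\|H\|\int G_X\,d\nu.$$

Together with (6) and (12), this proves (3).

Finally, $\mu$ is feasible for $(P1+)$. If $\nu$ is feasible and $\nu(U)\le\mu(U)$, the right side of (3) is zero for every $q$. Polynomials are dense in the continuous functions on $U$, so $\nu=\mu$. ■

## V. MMV Model and Performance of LASSO

Suppose that the sources lie on a fixed grid of $N$ points in $U$. Let $\mathbf A\in\mathbb C^{M\times N}$ be the matrix of steering vectors and $\mathbf p\succeq\mathbf 0$ the vector of powers. In the multiple measurement vector (MMV) model we observe $L$ independent snapshots $\mathbf y[l]\sim\mathcal{CN}(\mathbf 0,\mathbf R_{\mathbf{yy}})$ and form $\hat{\mathbf R}=\frac1L\sum_l\mathbf y[l]\mathbf y[l]^H$. Let $\hat{\mathbf p}$ be any solution of the off-diagonal version of the LASSO of [1]:

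$$\min_{\mathbf r\succeq\mathbf 0}\ \tfrac12\big\|\mathrm{Off}\big(\mathbf A\,\mathrm{diag}(\mathbf r)\mathbf A^H-\hat{\mathbf R}\big)\big\|_F^2+h\|\mathbf r\|_1.\tag{13}$$

*Theorem 3:* For an array as in Theorem 1 and any fixed grid in $U$, there is a constant $C_*$, depending on both, with the following property. Suppose that $\mathbf p$ has at most $k$ nonzero entries, each at least $p_{\min}$, and that $0<h<p_{\min}/(2C_*)$. Then $\{j:\hat p_j>p_{\min}/2\}$ is the true support with probability at least

$$1-4M^2\exp\big(-cL\min(\chi,\chi^2)\big),\qquad \chi=\frac h{M\max_m[\mathbf R_{\mathbf{yy}}]_{m,m}},$$

where $c>0$ is an absolute constant. ♦

*Proof:* Let $\mathbf E=\mathrm{Off}(\hat{\mathbf R}-\mathbf R_{\mathbf{yy}})$. Apply Bernstein's inequality [25] at level $h/(2M)$ to the real and imaginary part of each entry. This gives $\|\mathbf E\|_F\le h$ with the stated probability. Assume this event, and put

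$$x=\|\mathrm{Off}(\mathbf A\,\mathrm{diag}(\hat{\mathbf p}-\mathbf p)\mathbf A^H)\|_F,\qquad y=\|\hat{\mathbf p}\|_1-\|\mathbf p\|_1.$$

Comparing the objective at $\hat{\mathbf p}$ and at $\mathbf p$ gives $\frac12x^2+hy\le hx$. In particular, $y\le x$. Inequality (3) with $q=1$ gives $-y\le C_1x$, and hence $x\le2(1+C_1)h$.

For each grid point, apply (3) to a polynomial that equals $1$ there and $0$ at the other grid points. This yields $\|\hat{\mathbf p}-\mathbf p\|_\infty\le C_*h<p_{\min}/2$. ■

## VI. Conclusion

In every fixed dimension, suitably placed sensors recover all configurations of order $M^2$ uncorrelated sources from the exact covariance by non-negative $l_1$ minimization. The arrays can be taken arbitrarily close to a bounded number of copies of a standard nested array.

Two quantitative questions remain open. The constant $c_d$ is about $2.7\times10^{-6}$ for $d=2$, so the theorem is not yet a design rule for arrays of practical size. Also, Lemma 3 is proved by contradiction and gives no estimate of $\varepsilon_0$, $\tau_0$ or $C_*$. We therefore make no claim that polynomially many snapshots suffice for the worst configurations.

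## Appendix

### A. Proof of Lemma 2

Define an operator acting in the variable $w_s$ by

$$I_s\phi=\frac1{2\pi\mathrm i}\oint_{|y|=1/3}\frac{\phi(w_1,\dots,y,\dots,w_d)}{\pi_s(y)}\cdot\frac{\pi_s(y)-\pi_s(w_s)}{y-w_s}\,dy.$$

The result is a polynomial of degree less than $K$ in $w_s$. Its coefficients are bounded, because $|\pi_s(y)|\ge12^{-K}$ on the contour. By Cauchy's formula, $\phi-I_s\phi$ is divisible by $\pi_s(w_s)$ on $\frac13\Delta$. Take $\tilde\phi=I_d\cdots I_1\phi$, and write $\phi-\tilde\phi=\sum_s(1-I_s)I_{s-1}\cdots I_1\phi$. ■

### B. Proof of Lemma 3

We use three standard results.

- *Curve selection* [26]. If $x_0$ is in the closure of a semianalytic set $Z$, there is a real analytic curve $x(t)$, defined near $t=0$, with $x(0)=x_0$ and $x(t)\in Z$ for small $t>0$.
- *Derivations* [27, Ch. VIII]. Any values prescribed on an algebraically independent subset of $\mathbb C$ extend to a $\mathbb Q$-linear derivation of $\mathbb C$. Every such derivation vanishes on the algebraic numbers.
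- *Egerváry's theorem* [28, Ch. 17]. A finite bipartite graph with positive integer edge weights has non-negative integer vertex potentials with the following property. The two potentials on each edge sum to at least its weight, with equality on a maximum weight matching.

**Step 1: A one-parameter counterexample.** Suppose that the lemma fails for every $\kappa$. Then it fails for one fixed $n^*\in Q_{D'}$ along a sequence $\kappa\to0$. List $X$ as $(\zeta_j,w_j)$, $1\le j\le k$, allowing repetitions. Normalize the coefficient vector of the tuple to unit length. The conditions

$$\kappa>0,\qquad (\zeta_j,w_j)\in Y_\kappa,\qquad \mathcal N_{n^*}^2>0,\qquad \mathcal S_n^2<\kappa^2(\mathcal N_n^2+\mathcal N_{n^*}^2)\quad(n\in Q^\circ)\tag{14}$$

define a semianalytic set of values of $\kappa$, the points and the coefficients. By compactness, its closure contains a point with $\kappa=0$. Curve selection makes all these quantities convergent power series in $t$, with $\kappa(0)=0$ and $w_j(0)=0$. Replace $t$ by $t^2$, so that only even powers occur.

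For $n\in\mathbb Z^d$ and a variable $\xi\in\mathbb C^d$, put $F^s(n,\xi)=\lambda_n^s(e^{\mathrm i\langle\xi,w\rangle})$. Because $w_j(0)=0$, each $F^s(n,\cdot)$ lies in $\mathbb C[\xi][[t]]$. For $n\in Q_D$, let $v(n)$ be the least order in $t$ among $F^1(n,\cdot),\dots,F^d(n,\cdot)$. It is even or infinite.

Up to nonzero constants, the Taylor coefficients of $F^s(n,\cdot)$ in $\xi$ are the numbers $\lambda_n^s(w^\beta)$. By (8), $\mathcal N_n$ is therefore of exact order $t^{v(n)}$ as $t\downarrow0$. In particular, $v(n^*)$ is finite.

Choose a constant linear combination $F$ of the $F^s$ that has order $v(n)$ at every $n\in Q_D$. This only requires avoiding finitely many proper subspaces. It has the form

$$F(n,\xi)=\sum_{j=1}^kA_j(n,\xi)\,\zeta_j^n\,e^{\mathrm i\langle\xi,w_j\rangle},\tag{15}$$

where each $A_j$ is a polynomial of degree at most $r-1$ in $(n,\xi)$ with coefficients in $\mathbb C[[t]]$.

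Let $T=\{n\in Q_D:v(n)\le v(n^*)\}$. For $n\in T$, let $P_n\in\mathbb C[\xi]\setminus\{0\}$ be the coefficient of $t^{v(n)}$ in $F(n,\cdot)$. We have

$$\mathcal S_n^2=\sum_s\big(|F^s(n,\xi_n)|^2+\|\nabla_\xi F^s(n,\xi_n)\|_2^2\big).$$

For $n\in T\setminus\{0\}$, (14) gives $\mathcal S_n=o(t^{v(n)})$. Hence $P_n$ has a zero of some multiplicity $\omega_n\ge2$ at $\xi_n$.

**Step 2: Differentiation with respect to the sensors.** Choose $\theta\in\mathbb Q^d$ such that $\partial_\theta^{\omega_n}P_n(\xi_n)\ne0$ for every $n\in T\setminus\{0\}$, where $\partial_\theta$ is the directional derivative. This is possible because each of these expressions is a nonzero polynomial in $\theta$.

For each $m$, let $\mathfrak d_m$ be a derivation of $\mathbb C$ such that, coordinatewise, $\mathfrak d_m\eta_m=\theta$ and $\mathfrak d_m\eta_{m'}=0$ for $m'\ne m$. Let it act on $\mathbb C[\xi][[t]]$ through the coefficients. It does not lower the order in $t$, and

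$$\mathfrak d_m(\zeta_j^n)=\Big(\sum_sn_s\frac{\mathfrak d_m\zeta_{j,s}}{\zeta_{j,s}}\Big)\zeta_j^n,\qquad \mathfrak d_me^{\mathrm i\langle\xi,w_j\rangle}=\mathrm i\langle\xi,\mathfrak d_mw_j\rangle\,e^{\mathrm i\langle\xi,w_j\rangle}.\tag{16}$$

In the first identity, $n_s$ is the $s$th coordinate of $n$, and each $\zeta_{j,s}$ is a unit of $\mathbb C[[t]]$. The second holds term by term because $w_j(0)=0$.

For $n\in T\setminus\{0\}$, with its chosen pair $(m,m')$, define

$$F^{(n)}=\mathfrak d_m\mathfrak d_{m'}F,\qquad \ell_n(P)=\partial_\theta^{\omega_n-2}P(\xi_n)\quad(P\in\mathbb C[\xi]).$$

For every $n'\in Q_D$, the series $F^{(n)}(n',\cdot)$ has order at least $v(n')$. For $n'\in T$, its coefficient of $t^{v(n')}$ is $\mathfrak d_m\mathfrak d_{m'}P_{n'}$. We claim that

$$\ell_n(\mathfrak d_m\mathfrak d_{m'}P_n)\ne0,\qquad \ell_{n'}(\mathfrak d_m\mathfrak d_{m'}P_{n'})=0\quad\text{for }n'\in T\setminus\{0,n,-n\}.\tag{17}$$

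Indeed, if $P=\sum_\alpha c_\alpha(\xi-\xi_0)^\alpha$ and $\mathfrak d$ is a derivation, then

$$\mathfrak dP=\sum_\alpha(\mathfrak dc_\alpha)(\xi-\xi_0)^\alpha-\langle\mathfrak d\xi_0,\nabla P\rangle.$$

Thus $\mathfrak d$ lowers the multiplicity at $\xi_0$ by at most one, and does not lower it if $\mathfrak d\xi_0=0$.

If $n'\ne\pm n$, the pair chosen for $n'$ is not $\{m,m'\}$. At least one of the two derivations then annihilates $\xi_{n'}$. The multiplicity stays at least $\omega_{n'}-1$, so $\ell_{n'}$ gives zero.

At $n$ itself we have $\mathfrak d_m\xi_n=\theta$ and $\mathfrak d_{m'}\xi_n=-\theta$. The same formula gives $\ell_n(\mathfrak d_m\mathfrak d_{m'}P_n)=-\partial_\theta^{\omega_n}P_n(\xi_n)\ne0$. This proves (17).

If $0\in T$, put $F^{(0)}=F$, and let $\ell_0$ be any linear form on $\mathbb C[\xi]$ with $\ell_0(P_0)\ne0$.

Let $\mathcal E$ be the span, over the Laurent series field $\mathbb C((t))$, of the functions

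$$(n,\xi)\mapsto n^\alpha\xi^\beta\zeta_j^ne^{\mathrm i\langle\xi,w_j\rangle},\qquad|\alpha|+|\beta|\le r+1,\quad1\le j\le k.$$

This space is invariant under integer shifts of $n$. By (15) and (16), it contains all the functions $F^{(n)}$. Since $r=8d$,

$$\dim\mathcal E\le k\binom{10d+1}{2d}.\tag{18}$$

**Step 3: Balancing the orders.** The set $T$ may be small, and the orders $v(n)$ may differ. We compensate by using shifts of $F$.

Let $W=\lfloor D/4\rfloor$ and $v^*=v(n^*)+1$. Call the elements $a\in Q_W$ *columns* and the elements $b\in n^*+Q_W$ *rows*. Since $D'+2W\le D$, every sum $a+b$ lies in $Q_D$.

Join $b$ to $a$ when $a+b\in T$, and give this edge the weight $v^*-v(a+b)\ge1$. The graph has the perfect matching $b=n^*-a$. A maximum weight matching is maximal under inclusion, so it has at least $|Q_W|/2$ edges.

Egerváry's theorem gives integers $\rho(b),\rho'(a)\ge0$ such that

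$$v(a+b)+\rho(b)+\rho'(a)\ge v^*\tag{19}$$

on every edge, with equality on that matching. On a non-edge, evenness gives $v(a+b)\ge v^*+1$, so (19) holds strictly.

Call a pair $(b,a)$ *tight* if equality holds in (19). Tight pairs are edges, and at least $|Q_W|/2$ columns belong to a tight pair.

Order the rows. Assign each such column $a$ to the first row $b(a)$ that is tight with it, and let $S_b$ be the set of columns assigned to $b$. If $S_b=\{-b\}$, keep this column. Otherwise keep a maximal subset of $S_b\setminus\{-b\}$ containing no two columns $a,a'$ with $a+b=-(a'+b)$. In either case at least $|S_b|/3$ columns are kept. The total number of kept columns is therefore at least $|Q_W|/6$.

**Step 4: A triangular matrix.** For each kept column $a$, with $b=b(a)$, define an element $\Phi_a\in\mathcal E$ and a $\mathbb C((t))$-linear form $\mathcal L_a$ on $\mathcal E$ by

$$\Phi_a(n,\xi)=t^{\rho(b)-v^*}F^{(a+b)}(n+b,\xi),\qquad \mathcal L_a(\Phi)=t^{\rho'(a)}\,\ell_{a+b}\big(\Phi(a,\cdot)\big).$$

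Here $\ell_{a+b}$ is applied to the coefficient of each power of $t$.

By (19), every entry $\mathcal L_{a'}(\Phi_a)$ lies in $\mathbb C[[t]]$. Its constant term is zero unless $(b(a),a')$ is tight. In particular, the constant term is zero when $b(a)$ precedes $b(a')$. When $b(a)=b(a')$, it is nonzero exactly for $a=a'$, by (17), the choice of $\ell_0$ and the choice of kept columns.

Modulo $t$, the matrix is thus triangular with nonzero diagonal. The $\Phi_a$ are linearly independent, and

$$\dim\mathcal E\ge\frac{(2W+1)^d}6\ge\frac{D^d}{6\cdot3^d}.$$

On the other hand, (2) and (18) give $\dim\mathcal E\le D^d/(7\cdot3^d)$. This contradiction proves the lemma. ■

### C. Proof of Lemma 5

We use the following form of the Ohsawa-Takegoshi theorem. Let $\Omega\subset\mathbb C^p$ be a convex domain, let $\varphi$ be plurisubharmonic on $\Omega$, and let $x^0\in\Omega$ with $\varphi(x^0)>-\infty$. For every $a\in\mathbb C$, there is a holomorphic function $g$ on $\Omega$ with $g(x^0)=a$ and

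$$\int_\Omega|g|^2e^{-\varphi}\prod_{s=1}^p\big(1+|x_s-x_s^0|^2\big)^{-2}\,dV\le C_p|a|^2e^{-\varphi(x^0)},\tag{20}$$

where $C_p$ depends only on $p$. The theorem of [22] extends from a hypersurface $\{\sigma=0\}$ of a Stein manifold, with an absolute constant and the additional weight $(1+|\sigma|^2)^{-2}$. One obtains (20) by applying it to one coordinate at a time. Each new factor is absorbed into the weight, which remains plurisubharmonic.

Normalize $\|E\|=1$, and fix $x^0\in Y_{1/4}$ with $E(x^0)\ne0$. The function $\tilde E=(\zeta_1\cdots\zeta_d)^DE$ is holomorphic on $\Omega=\mathbb C^d\times\Delta$ and satisfies

$$|\tilde E|\le C\prod_s(1+|\zeta_s|)^{2D}.\tag{21}$$

Apply (20) with $p=2d$, $\varphi=\frac12\log|\tilde E|$ and $a=|E(x^0)|^{1/4}$. The right side equals $C_{2d}$.

Near a point $x\in X$, the weight $|\tilde E|^{-1/2}$ is at least a positive multiple of $\|\cdot-x\|^{-r/2}=\|\cdot-x\|^{-4d}$. This is not integrable in real dimension $4d$. Hence $g$ vanishes on $X$.

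By (20) and (21),

$$\int_\Omega|g|^2\prod_s(1+|\zeta_s|)^{-D-4}\,dV\le C.$$

Expand $g=\sum_\alpha\zeta^\alpha g_\alpha(w)$, and apply Parseval's identity in the arguments of the $\zeta_s$. The integral of $|\zeta_s|^{2\alpha_s}(1+|\zeta_s|)^{-D-4}$ over $\mathbb C$ is finite only if $\alpha_s<D/2+1$. Therefore $g_\alpha=0$ unless $\alpha_s\le D'$ for all $s$. The remaining $g_\alpha$ have $L^2(\Delta)$ norm at most $C$. By the mean value inequality, they are bounded by $C$ on $\frac12\Delta$.

Apply Lemma 2 to each $g_\alpha$ with $K=k+1$, choosing $\pi_s$ to vanish at the $w_s$ coordinates of $X\cup\{x^0\}$. We obtain $\tilde g\in\mathcal G$ with $\|\tilde g\|_2\le C$ that agrees with $g$ on $X\cup\{x^0\}$. By (11),

$$|E(x^0)|^{1/2}=|\tilde g(x^0)|^2\le C\,G_X(x^0).$$

Since $|E(x^0)|\le(2D+1)^d$, the lemma follows. ■
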